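\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pmat}[1]{\begin{pmatrix}#1\end{pmatrix}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hA}{\widehat{\mathcal{A}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}

\title{A Short Convergence Proof for GSOR\\ on Double Saddle-Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Dai, Orban and Saunders proved convergence of the three-parameter generalized successive overrelaxation (GSOR) method for double saddle-point systems with two symmetric positive definite diagonal blocks and a constraint block of full row rank. Their proof uses a root criterion for cubic polynomials. We prove the same theorem in a few lines by observing that the two matrices of the GSOR splitting have a symmetric sum. The proof needs no root criterion and shows that one of the parameter restrictions is redundant. For positive parameters, we also show that GSOR converges if and only if this sum is positive definite. A separate short argument recovers the known eigenvalue bounds for the GSOR preconditioner.
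\end{abstract}

\noindent\textbf{Key words.} double saddle-point systems, successive overrelaxation, matrix splitting, shift-splitting, preconditioning.

\smallskip
\noindent\textbf{AMS subject classifications.} 65F10, 65F50.

\section{Introduction}

This note concerns linear systems of the form
\begin{equation}\label{system}
 \cA w:=\pmat{A&B^T&C^T\\ B&0&0\\ C&0&-D}\pmat{x\\y\\z}=\pmat{f\\g\\h},
\end{equation}
in which $A\in\R^{n\times n}$ and $D\in\R^{p\times p}$ are symmetric positive definite (SPD), $B\in\R^{m\times n}$ has rank $m$, and $C\in\R^{p\times n}$ is arbitrary. Liquid crystal director models \cite{RG} and Stokes--Darcy coupling \cite{CMX} are two sources of such systems.

Bai, Parlett and Wang \cite{BPW} introduced the generalized successive overrelaxation (GSOR) method for saddle-point systems with two block rows. Benzi and Beik \cite{BB} studied Uzawa-like and block SOR iterations for \eqref{system}. Huang, Dai, Orban and Saunders \cite{HDOS} then gave a three-parameter GSOR method for \eqref{system}, and their main result \cite[Theorem~3.1]{HDOS} is an explicit region of parameters in which it converges. To prove it, they eliminate $y$ and $z$ from the eigenvalue problem of the iteration matrix, treat the exceptional eigenvalues and the null space of $B$ separately, and solve the inequalities supplied by root criteria for quadratic and cubic polynomials. We know of no other proof in the literature. Reduction to a scalar polynomial remains in use for related splittings of \eqref{system}; see \cite{MSA}.

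Our proof eliminates nothing. When the last two block rows of \eqref{system} are negated, the GSOR splitting $\hA=\cM-\cN$ has the property that $\cH=\cM+\cN$ is symmetric. The bound of \cite{HDOS} on the first relaxation parameter makes $\cH$ positive definite, and one scalar identity then puts every eigenvalue of $\cM^{-1}\cN$ inside the unit circle.

The principle behind this last step is well known. An iteration with matrix $(\cH+\hA)^{-1}(\cH-\hA)$ is a shift-splitting iteration. Such methods were proposed by Bai, Yin and Su \cite{BYS}, and their convergence for saddle-point systems was studied by Cao, Du and Niu \cite{CDN}, Salkuyeh, Masoudi and Hezari \cite{SMH}, and Ahmad and Khatun \cite{AK}. These papers are the closest to our argument; in them the shift is a block diagonal SPD matrix chosen by the user. The argument is also related to the Householder--John theorem (see \cite{OP,ZB}), to Samarskii's energy method for two-level schemes \cite{Sam}, and to He and Yuan's analysis of primal-dual methods in a metric with off-diagonal coupling blocks \cite{HY}. What we add is the observation that GSOR is itself a shift-splitting iteration, with a shift that is not block diagonal, and the consequences of that observation. We use none of these earlier results in the proofs.

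Section~\ref{sec:method} recalls the method. Section~\ref{sec:conv} proves the convergence theorem and then determines the exact region of convergence for positive parameters. Section~\ref{sec:prec}, which is independent of section~\ref{sec:conv}, treats the induced preconditioner, and section~\ref{sec:con} concludes.

\subsection*{Notation}
We write $\rho(\cdot)$ for the spectral radius, $v^*$ for the conjugate transpose, and $\|\cdot\|$ for the Euclidean norm. A vector $v=(x,y,z)$ is a column partitioned as in \eqref{system}.

\section{The GSOR method}\label{sec:method}

Fix an SPD matrix $P\in\R^{m\times m}$ and parameters $\omega,\tau,\theta>0$. One step of GSOR \cite{HDOS} is
\begin{equation}\label{gsor}
\begin{aligned}
 x_{k+1}&=x_k+\omega A^{-1}(f-Ax_k-B^Ty_k-C^Tz_k),\\
 y_{k+1}&=y_k+\tau P^{-1}(Bx_{k+1}-g),\\
 z_{k+1}&=z_k+\theta D^{-1}(Cx_{k+1}-Dz_k-h).
\end{aligned}
\end{equation}
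Multiplying the three lines by $A/\omega$, $P/\tau$ and $D/\theta$ gives $\cM w_{k+1}=\cN w_k+(f,-g,-h)$, where
\[
 \cM=\pmat{\frac1\omega A&0&0\\[2pt] -B&\frac1\tau P&0\\[2pt] -C&0&\frac1\theta D},
 \qquad
 \cN=\pmat{(\frac1\omega-1)A&-B^T&-C^T\\[2pt] 0&\frac1\tau P&0\\[2pt] 0&0&(\frac1\theta-1)D}.
\]
The difference and the sum of these matrices are
\[
 \hA:=\cM-\cN=\pmat{A&B^T&C^T\\ -B&0&0\\ -C&0&D},
 \qquad
 \cH:=\cM+\cN=\pmat{(\frac2\omega-1)A&-B^T&-C^T\\[2pt] -B&\frac2\tau P&0\\[2pt] -C&0&(\frac2\theta-1)D}.
\]
Thus $\cH$ is symmetric. The off-diagonal part of $\hA$ is skew-symmetric, so every complex vector $v=(x,y,z)$ satisfies
\begin{equation}\label{real}
 \operatorname{Re}\,v^*\hA v=x^*Ax+z^*Dz\ge0.
\end{equation}

Let $\cT=\cM^{-1}\cN$. As usual, GSOR is called \emph{convergent} if $\rho(\cT)<1$. In that case $\hA=\cM(I-\cT)$ is nonsingular, and the iterates tend to the unique solution of \eqref{system} from every starting point.

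\section{Convergence analysis}\label{sec:conv}

Throughout, $A$, $D$ and $P$ are SPD and $B$ has full row rank. The largest eigenvalues of $A^{-1}B^TP^{-1}B$ and $A^{-1}C^TD^{-1}C$ are denoted by $\mu_{\max}$ and $\nu_{\max}$.

\begin{lemma}\label{lem}
If $\cH$ is SPD, then $\rho(\cT)<1$.
\end{lemma}

\begin{proof}
Let $\cN v=\lambda\cM v$ with $v=(x,y,z)\ne0$. Then $(x,z)\ne0$, since otherwise the first block row would read $B^Ty=0$ and force $y=0$. With $s=v^*\cM v$, we have
\[
 v^*\cH v=(1+\lambda)s,\qquad v^*\hA v=(1-\lambda)s.
\]
Multiply the second equation by the conjugate of the first and take real parts. Because $v^*\cH v$ is real and positive, \eqref{real} gives
\[
 (1-|\lambda|^2)\,|s|^2=(v^*\cH v)\,(x^*Ax+z^*Dz)>0 .
\]
Hence $|\lambda|<1$.
\end{proof}

\begin{theorem}\label{main}
Let $A$, $D$ and $P$ be SPD and let $B$ have full row rank. If $0<\theta<2$, $\tau>0$ and
\begin{equation}\label{omega}
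 0<\omega<\frac{4(2-\theta)}{(2-\theta)(2+\tau\mu_{\max})+2\theta\nu_{\max}},
\end{equation}
then GSOR is convergent.
\end{theorem}

\begin{proof}
The trailing block $\operatorname{diag}\bigl(\frac2\tau P,(\frac2\theta-1)D\bigr)$ of $\cH$ is SPD, and its Schur complement in $\cH$ is
\begin{equation}\label{schur}
 S=\Bigl(\frac2\omega-1\Bigr)A-\frac\tau2\,B^TP^{-1}B-\frac{\theta}{2-\theta}\,C^TD^{-1}C.
\end{equation}
For real $x\neq0$, the definitions of $\mu_{\max}$ and $\nu_{\max}$ give
\begin{equation}\label{bound}
 x^TSx\ge\Bigl(\frac2\omega-1-\frac{\tau\mu_{\max}}2-\frac{\theta\nu_{\max}}{2-\theta}\Bigr)x^TAx>0,
\end{equation}
because positivity of the factor in parentheses is a rearrangement of \eqref{omega}. So $\cH$ is SPD, and Lemma~\ref{lem} applies.
\end{proof}

\begin{remark}
Theorem~\ref{main} is \cite[Theorem~3.1]{HDOS} without the further hypothesis
\[
 \tau<\frac{4(\omega+\theta-\omega\theta)}{\omega\theta\mu_{\max}}
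\]
made there. That hypothesis follows from the others: \eqref{omega} and $0<\theta<2$ give
$\frac14\tau\mu_{\max}<\frac1\omega-\frac12<\frac1\omega+\frac1\theta-1$.
\end{remark}

The proof of the theorem of \cite{HDOS} is now complete. We next show that Lemma~\ref{lem} has a converse, so that only the estimate \eqref{bound} gives anything away.

\begin{theorem}\label{exact}
Let $A$, $D$ and $P$ be SPD, let $B$ have full row rank, and let $\omega,\tau,\theta>0$. Then GSOR is convergent if and only if $\cH$ is SPD. Equivalently, it is convergent if and only if $\theta<2$ and
\begin{equation}\label{exactomega}
 \omega<\frac{2}{1+\kappa},\qquad\text{where}\quad
 \kappa=\rho\Bigl(A^{-1}\Bigl[\frac\tau2\,B^TP^{-1}B+\frac{\theta}{2-\theta}\,C^TD^{-1}C\Bigr]\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
The matrix $\cH$ is SPD exactly when $\theta<2$ and the matrix $S$ in \eqref{schur} is SPD. For $\theta<2$, the latter condition says that $2/\omega-1>\kappa$. The two criteria are therefore equivalent, and Lemma~\ref{lem} shows that they are sufficient.

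Conversely, suppose that $\rho(\cT)<1$. Take any real vector $e_0$ and set $e_k=\cT^ke_0$. The relation $\cM e_{k+1}=\cN e_k$ can be written as $\cH(e_k-e_{k+1})=\hA(e_k+e_{k+1})$. By the symmetry of $\cH$ and \eqref{real},
\[
 e_k^T\cH e_k-e_{k+1}^T\cH e_{k+1}=(e_k+e_{k+1})^T\hA\,(e_k+e_{k+1})\ge0 .
\]
The sequence $e_k^T\cH e_k$ is thus nonincreasing and tends to zero, so $e_0^T\cH e_0\ge0$. Moreover, $\cH=\cM(I+\cT)$ is nonsingular, because $-1$ is not an eigenvalue of $\cT$. Hence $\cH$ is SPD.
\end{proof}

\begin{remark}
The bounds \eqref{omega} and \eqref{exactomega} agree when a single vector is an eigenvector for both $\mu_{\max}$ and $\nu_{\max}$. In general \eqref{exactomega} allows more. For $A=I_2$, $B=(1\ \ 0)$, $C=(0\ \ 1)$, $P=D=1$, $\tau=2$ and $\theta=1$, condition \eqref{omega} is $0<\omega<2/3$, whereas the exact range is $0<\omega<1$.
\end{remark}

\begin{remark}
The choice $\omega=\theta=1$ gives the Uzawa-like method of \cite{BB}. By Theorem~\ref{exact}, for $\tau>0$ it converges if and only if $A-C^TD^{-1}C-\frac\tau2B^TP^{-1}B$ is SPD. This requires $\nu_{\max}<1$, and it holds whenever $0<\tau<2(1-\nu_{\max})/\mu_{\max}$, which is the known sufficient condition \cite{BB,HDOS}.
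\end{remark}

\section{The GSOR preconditioner}\label{sec:prec}

The other theorem of \cite{HDOS} bounds the spectrum of $\cP^{-1}\cA$, where
\[
 \cP=\pmat{A&0&0\\[2pt] B&-\frac1\tau P&0\\[2pt] C&0&-\frac1\theta D}.
\]
We show that its two bounds are squared singular values of $2\times2$ matrices, which shortens this proof as well. Let $\mu_{\min}>0$ be the smallest eigenvalue of $P^{-1}BA^{-1}B^T$; the largest is $\mu_{\max}$. For $\mu>0$, define
\[
 F(\mu)=\pmat{\sqrt{\tau\mu}&\sqrt{\theta\nu_{\max}}\\ 0&\sqrt\theta},
 \qquad \Lambda(\mu)=\tau\mu+\theta(1+\nu_{\max}).
\]
The matrix $F(\mu)^TF(\mu)$ has trace $\Lambda(\mu)$ and determinant $\tau\theta\mu$, so its eigenvalues are
\[
 \lambda_\pm(\mu)=\tfrac12\Bigl(\Lambda(\mu)\pm\sqrt{\Lambda(\mu)^2-4\tau\theta\mu}\Bigr).
\]

\begin{theorem}[{\cite[Theorem~4.1]{HDOS}}]
Let $A$, $D$ and $P$ be SPD, let $B$ have full row rank, and let $\tau,\theta>0$. Then $n$ eigenvalues of $\cP^{-1}\cA$ equal $1$, and the other $m+p$ belong to $[\lambda_-(\mu_{\min}),\,\lambda_+(\mu_{\max})]$.
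\end{theorem}

\begin{proof}
We begin with the same reduction as \cite{HDOS}. Forward substitution shows that $\cP^{-1}\cA$ is block upper triangular, with diagonal blocks $I_n$ and
\[
 K=\pmat{\tau P^{-1}&0\\0&\theta D^{-1}}
   \pmat{BA^{-1}B^T&BA^{-1}C^T\\ CA^{-1}B^T&D+CA^{-1}C^T}.
\]
Put $\hat B=P^{-1/2}BA^{-1/2}$ and $\hat C=D^{-1/2}CA^{-1/2}$. Then $K$ is similar to $G^TG$, where
\[
 G=\pmat{\sqrt\tau\,\hat B^T&\sqrt\theta\,\hat C^T\\ 0&\sqrt\theta\,I_p},
\]
so it suffices to bound $\|Gv\|^2$ for real unit vectors $v=(y,z)$. Write $Gv=(u,\sqrt\theta\,z)$. The triangle inequality gives
\[
 \sqrt{\tau\mu_{\min}}\,\|y\|-\sqrt{\theta\nu_{\max}}\,\|z\|
 \le\|u\|\le
 \sqrt{\tau\mu_{\max}}\,\|y\|+\sqrt{\theta\nu_{\max}}\,\|z\|.
\]
By the right inequality,
\[
 \|Gv\|^2\le\bigl\|F(\mu_{\max})(\|y\|,\|z\|)\bigr\|^2\le\lambda_+(\mu_{\max}).
\]
By the left one, $\|u\|=\sqrt{\tau\mu_{\min}}\,\eta-\sqrt{\theta\nu_{\max}}\,\|z\|$ for some $\eta\ge\|y\|$, and therefore
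\[
 \|Gv\|^2=\bigl\|F(\mu_{\min})(\eta,-\|z\|)\bigr\|^2
 \ge\lambda_-(\mu_{\min})\,(\eta^2+\|z\|^2)\ge\lambda_-(\mu_{\min}).\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:con}

When $A$, $D$ and $P$ are SPD, $B$ has full row rank and the parameters are positive, GSOR converges exactly when the symmetric matrix $\cM+\cN$ is positive definite. The convergence theorem of \cite{HDOS} follows by estimating one Schur complement, and its separate upper bound on $\tau$ can be dropped. Our analysis does not identify the parameters that minimize $\rho(\cT)$.

\end{document}
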